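# Data-Driven Optimization Can Outpace Every One-Query Stochastic Approximation Scheme in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose an objective depends linearly on the unknown mean of a Gaussian data stream. Stochastic approximation (SA) spends each sample on one gradient query and sees only the result. A data-driven scheme learns the mean in a separate process and solves the misspecified problem. We show that the second approach can be polynomially more accurate than every scheme of the first kind, with the same samples and the same number of gradient evaluations. For every large budget $K$, we construct smooth convex problems, in dimension polynomial in $K$, on which a generic data-driven scheme has error $O(K^{-1})$ and every SA scheme has worst-case error $\Omega(K^{-2/3})$. The noise is additive, isotropic, and Gaussian. The exponent $2/3$ is exact for high-dimensional index models that are well curved off their index subspace, where a new SA scheme attains it. For Euclidean contractions with modulus $1-1/\kappa$ in high dimension, we prove a gap of order $\kappa^2$ in mean squared error, the largest possible relative to the sample average solution. For general smooth convex objectives, the exact size of the gap remains open.

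**Keywords:** stochastic approximation · misspecification · sample average approximation · oracle complexity · common random numbers

## 1. Introduction

Stochastic approximation (Robbins and Monro 1951) is supported by two optimality theorems. It is minimax optimal for convex problems (Nemirovski and Yudin 1983, Lan 2012). With averaging, it also has the same limiting covariance as sample average approximation (SAA) on each sufficiently regular problem (Polyak and Juditsky 1992). These results suggest that little is lost by using each sample once.

We test this suggestion on the simplest parametric problem,

$$\min_{x\in\mathbb R^d}F(x;\theta^*),\qquad F(x;\theta)=f_0(x)-\langle\theta,x\rangle,\qquad \theta^*=\arg\min_\theta \mathbb E\|\theta-\xi\|^2, \tag{1.1}$$

where $f_0$ is a black box and $\xi\sim N(\theta^*,\sigma^2I/d)$. Yang, Fang, and Shanbhag (2024) distinguish three treatments of an uncertain parameter: stochastic, robust, and data-driven. For (1.1), two of them seek the same solution from the same data.

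(i) *Stochastic optimization.* Write the objective as $\mathbb E F(x;\xi)$ and observe one sampled gradient $\nabla F(x_k;\xi_k)$ in each round.

(ii) *Data-driven optimization (DDO).* Learn an estimate $\theta_k$ from the samples and observe one misspecified gradient $\nabla F(x_k;\theta_k)$ in each round.

The literature on (ii) takes the rates of correctly specified methods as its standard and shows that learning does not degrade them. We ask whether a separate learning process can achieve something that no scheme of type (i) can. It can. Suppose a problem is statistically determined by $n$ samples and can be solved with $M$ exact gradients. DDO pays about $n+M$ rounds. We exhibit problems on which every SA scheme pays order $nM$.

### 1.1. Motivating Applications

(A) *Planning under unknown prices.* Let $f_0$ be a production cost and $\xi$ a vector of random prices. A simulator may draw the prices internally, or it may expose them as an input. Our results measure how much the second interface can be worth.

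(B) *Common random numbers.* Variance-reduced methods evaluate one sample at two points. For (1.1), this suffices to run our data-driven scheme (Remark 2.1). Our lower bounds therefore show that no choice of steplengths, momentum, or averaging can replace the second evaluation.

### 1.2. Related Work

**1.2.1. Misspecified Optimization.** Jiang and Shanbhag (2016) and Ahmadi and Shanbhag (2020) analyze simultaneous learning and optimization for convex programs and variational inequalities. Yang et al. (2024) treat compositional and nonconvex objectives, and Ahmadi and Yazdandoost Hamedani (2025) treat saddle point problems. These papers prove upper bounds for particular schemes.

**1.2.2. SA Versus SAA.** Nemirovski et al. (2009) compare the two approaches in the worst case, and Duchi and Ruan (2021) study local asymptotic optimality. Frostig et al. (2015), Li et al. (2022), and Mou et al. (2022) obtain finite-sample guarantees whose leading term is that of SAA. All three evaluate samples at two points. In one dimension, Zhu et al. (2016) give a one-query scheme that adapts to each convex function up to logarithmic factors.

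The closest negative result we know is Theorem 2 of Li (2024). It gives a smooth, strongly convex problem without a Lipschitz Hessian on which Polyak–Ruppert averaging fails and a two-point method succeeds. That theorem concerns one algorithm, whereas ours concern all one-query schemes.

**1.2.3. Oracle Lower Bounds.** The classical stochastic lower bounds (Agarwal et al. 2012) are statistical, so they do not separate (i) from (ii). Foster et al. (2019) separate gradient access from access to entire sample functions when the goal is a small gradient. Woodworth et al. (2021) and Arjevani et al. (2023) multiply a chain length by a waiting time. Their noise depends on the query and erases the next coordinate of the chain.

**1.2.4. Novelty.** Additive Gaussian noise erases nothing. Each observation is slightly correlated with the next hidden direction, and a scheme can rescale the observation to amplify that correlation. Our constructions prevent this amplification while keeping the problem easy for SAA.

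We borrow the max-type chain of Nemirovski and Yudin (1983), random rotations as in Woodworth and Srebro (2016), the idea of a wall from Bubeck et al. (2019), and shift operators as in Park and Ryu (2022). Our information lemma combines a $\chi^2$ argument, in the spirit of Simchowitz et al. (2018), with the envelope density of Shtarkov (1987).

### 1.3. Gaps, Contributions, and Outline

To our knowledge, it was not known whether some one-query scheme matches SAA at a finite budget on all smooth convex problems with additive Gaussian noise. We show that none does.

(i) *Convex objectives.* On suitable high-dimensional problems that depend on $K$, SA has error $\Omega(K^{-2/3})$ and DDO has error $O(K^{-1})$. For a fixed large condition number $\kappa$, the ratio is $\Omega(\sqrt\kappa)$ at every budget $K\ge\kappa$.

(ii) *A matching scheme.* For transversally curved index models in sufficiently high dimension, SA has complexity $\Theta(\varepsilon^{-3/2})$.

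(iii) *Fixed-point problems.* For high-dimensional Euclidean contractions, SA can be forced to its worst-case error on problems whose SAA error is within a constant of the smallest possible.

**1.3.1. Organization and Notation.** Section 2 presents the data-driven scheme. Sections 3–5 state results (i)–(iii), and Section 6 concludes. All proofs are in the e-companion that follows the references. Norms are Euclidean, $\Pi_C$ is the projection onto $C$, and $a_+=\max\{a,0\}$. The symbols $c$, $C$, and $\kappa_0$ denote positive absolute constants, which we do not optimize.

## 2. A Basic Algorithm

Write $G(x;\theta)=G_0(x)-\theta$. We seek a solution $x^*$ of $G(x;\theta^*)=0$ under one of two assumptions.

**Assumption 2.1.** *$G(\cdot;\theta)=\nabla F(\cdot;\theta)$, where $f=F(\cdot;\theta^*)$ is convex and $L$-smooth and attains its minimum $f^*$ at $x^*$.*

**Assumption 2.2.** *$G(x;\theta^*)=x-T(x)$, where $T$ is $(1-1/\kappa)$-Lipschitz for some $\kappa\ge1$.*

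Each round uses one independent sample $\xi_k\sim N(\theta^*,\sigma^2I/d)$ and one evaluation of $G$.

**Sampling oracles.**

(i) An *SA scheme* chooses $x_k\in\mathbb R^d$ and observes $G(x_k;\xi_k)$. After $K$ rounds it outputs $\hat x=x_{K+1}$. Its choices may depend on all past observations and on private randomness. It has unlimited memory and computing power, and it knows the problem family.

(ii) A *DDO scheme* observes $\xi_k$, chooses $(x_k,\theta_k)$, and observes $G(x_k;\theta_k)$.

For $t>0$, let $\zeta_t\sim N(0,\sigma^2I/(td))$. For integer $t$, this is the error of the mean of $t$ samples. We measure the statistical difficulty of an instance by

$$B_t=f^*-\mathbb E\inf_xF(x;\theta^*+\zeta_t),\qquad D_t=\mathbb E\|x(\zeta_t)-x^*\|^2,$$

under Assumptions 2.1 and 2.2, respectively, where $x(\zeta)$ solves $x=T(x)+\zeta$. Thus $B_t$ is the optimistic bias of SAA, and $D_t$ is its mean squared error. Every instance satisfies

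$$B_t\ge\frac{\sigma^2}{2Lt},\qquad D_t\ge\frac{\sigma^2}{4t}. \tag{2.1}$$

The first bound follows by testing $x=x^*+\zeta_t/L$. The second holds because $G$ is 2-Lipschitz in $x$.

**Algorithm 1** (Data-Driven Scheme)

In every round, update the running mean of the samples. In parallel:

**for** $n=1,2,4,\ldots$ **do**

1. Let $\hat\theta$ be the mean of the first $n$ samples.
2. During rounds $n+1,\ldots,2n$, take $n$ steps from the origin with $\theta=\hat\theta$. Use Nesterov's method under Assumption 2.1, and $x\leftarrow x-G(x;\hat\theta)$ under Assumption 2.2.

**end for**

**Output:** the final point $\hat x$ of the last completed epoch.

**Theorem 2.1** (Convergence Rate of Algorithm 1). *Let $K\ge2$, and let $n\in(K/4,K/2]$ be the length of the last completed epoch.*

(a) *Under Assumption 2.1, $\;\mathbb Ef(\hat x)-f^*\le B_{K/16}+64L\|x^*\|^2/K^2$.*

(b) *Under Assumption 2.2, $\;\mathbb E\|\hat x-x^*\|^2\le 8D_n+2e^{-K/(2\kappa)}\|x^*\|^2$.*

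The proof uses standard arguments and is given in e-companion Section A.

**Remark 2.1.** Algorithm 1 can be run without seeing the samples if each sample may be evaluated at two points. Averaging $G(0;\xi_k)$ gives $G(0;\hat\theta)$, and $G(x;\hat\theta)=G(0;\hat\theta)+G(x;\xi)-G(0;\xi)$ for any $\xi$.

## 3. Lower Bounds for Convex Objectives

Our main theorem shows that the two costs in Theorem 2.1(a) can multiply under the SA oracle.

**Theorem 3.1** (Statistical and Optimization Costs Multiply). *Let $L,\sigma>0$, and let $M,n\ge1$ be integers. For every $d$ exceeding a fixed polynomial in $M$ and $n$, there is a family of $L$-smooth, $L/(160M^2)$-strongly convex objectives on $\mathbb R^d$ with the following properties.*

(a) *Every member satisfies*

$$\|x^*\|^2\le\frac{32M^2\sigma^2}{L^2n}\qquad\text{and}\qquad B_t\le\frac{20\sigma^2}{Lt}\quad\text{for all }t\ge12800\,n.$$

(b) *For every SA scheme with $K<Mn$ rounds, some member satisfies*

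$$\mathbb Ef(\hat x)-f^*\ge\frac{\sigma^2}{430\,Ln}.$$

By (2.1), once $t\ge12800n$ these objectives are as easy for SAA as any $L$-smooth objective, up to a factor of 40.

**Corollary 3.1** (Separation of Rates). *Let $L,\sigma>0$. In each case below there is a family of objectives, in dimension polynomial in $K$, on which Algorithm 1 has expected error at most $C\sigma^2/(LK)$.*

(a) *Let $K\ge\kappa\ge\kappa_0$. The objectives are $L$-smooth and $(L/\kappa)$-strongly convex, and every $K$-round SA scheme has expected error at least $c\sqrt\kappa\,\sigma^2/(LK)$ on some member.*

(b) *Let $R>0$, and let $K$ be sufficiently large in terms of $LR/\sigma$. The objectives are convex and $L$-smooth with $\|x^*\|\le R$, and every $K$-round SA scheme has expected error at least*

$$c\left(\frac{\sigma^4R^2}{LK^2}\right)^{1/3}$$

*on some member.*

The proofs are in e-companion Sections B and C.

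**Remark 3.1.** The solution lies in a hidden $M$-dimensional subspace whose directions must be found in order. A Huber-type wall penalizes distance from this subspace. The wall absorbs the error of the sample mean, which makes SAA accurate. Its slope is slightly larger on earlier pieces of the chain, so a query advances only if it has enough *angular* correlation with the current direction. Rescaling a noisy estimate does not change that angle, and each direction costs $n$ new samples.

**Remark 3.2.** The family depends on $K$. There is therefore no conflict with the asymptotic efficiency of averaging on a fixed regular problem. Corollary 3.1(a) shows that no burn-in depending only on $L$, $\kappa$, $\sigma$, and a bound on $\|x^*\|$ lets an SA scheme match Algorithm 1 within a factor $o(\sqrt\kappa)$.

## 4. An Accelerated Scheme for Index Models

The rate $K^{-2/3}$ lies strictly between the data-driven rate and the worst-case rate $K^{-1/2}$. We now show that it is exact on a class that contains the objectives of Theorem 3.1. The symmetry below is that of population risks with isotropic Gaussian covariates (see Ben Arous et al. 2022). Fix an accuracy $\varepsilon>0$ and put $\rho_0=\sqrt{\varepsilon/L}$.

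**Assumption 4.1.** *Assumption 2.1 holds with $\|x^*\|\le R$. For an unknown orthogonal projector $P$ of rank $M\ge1$ and a known $\Lambda\ge1$:*

(i) *$f(x)=\Phi(Px,\|x-Px\|)$ for some function $\Phi$;*

(ii) *$\partial_\rho\Phi(z,\rho_0)\ge(L/\Lambda)\rho_0$ for every $z$ in the range of $P$.*

Noise in the iterate changes its distance $\rho$ from the subspace, and hence changes the function $\Phi(\cdot,\rho)$ being minimized. Accelerated methods can accumulate such errors (Devolder et al. 2014). Our scheme measures the noise already present by comparing two copies of the iterate. It then adds just enough artificial noise to place every query at distance $\rho_0$. This is randomized smoothing (Duchi et al. 2012) with the *total* perturbation held fixed.

Let $q_1=1$, let $q_{k+1}>1$ solve $q_{k+1}^2-q_{k+1}=q_k^2$, and put $\beta_k=(q_k-1)/q_{k+1}\in[0,1)$.

**Algorithm 2** (Accelerated SA at Constant Noise Level)

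**Input:** $J=\lceil2\Lambda\rceil$, $H=\lceil100J(1+\sigma^2/(L\varepsilon))\rceil$, $N=\lceil\sqrt{8LR^2/\varepsilon}\,\rceil$, and $x_0^{(i)}=y_1^{(i)}=0$ for $i=1,2$.

**for** $k=1,\ldots,N$ **do**

1. Set $u^{(i)}=y_k^{(i)}$ for $i=1,2$.
2. Repeat $J$ times:
   - Set $a=\big(\rho_0^2-\tfrac12\|u^{(1)}-u^{(2)}\|^2\big)_+^{1/2}$.
   - For each $i$, average $H$ oracle answers at points $u^{(i)}+a\eta$, with a fresh $\eta\sim N(0,I/d)$ for each query. Call the average $g^{(i)}$.
   - Update $u^{(i)}\leftarrow u^{(i)}-g^{(i)}/L$ for $i=1,2$.
3. Set $x_k^{(i)}=u^{(i)}$ and $y_{k+1}^{(i)}=x_k^{(i)}+\beta_k(x_k^{(i)}-x_{k-1}^{(i)})$.

**end for**

**Output:** $\hat x=x_N^{(1)}$.

**Theorem 4.1** (Exact Complexity for Index Models).

(a) *There is a number $d_1=d_1(L,R,\sigma,\varepsilon,\Lambda)$ with the following property. If Assumption 4.1 holds and $d\ge d_1M$, then Algorithm 2 satisfies $\mathbb Ef(\hat x)-f^*\le\varepsilon$ and uses at most*

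$$C\Lambda^2\Big(1+\frac{\sigma^2}{L\varepsilon}\Big)\Big(1+\sqrt{\frac{LR^2}{\varepsilon}}\Big)$$

*rounds.*

(b) *Let $\Lambda\ge20$ and $\varepsilon\le c\min\{\sigma^2/L,LR^2\}$. For any $d_1$, an SA scheme that has expected error at most $\varepsilon$ on all instances of Assumption 4.1 with $d\ge d_1M$ needs at least*

$$c\,\frac{\sigma^2}{L\varepsilon}\sqrt{\frac{LR^2}{\varepsilon}}$$

*rounds.*

The proof is in e-companion Section D. For fixed $\Lambda\ge20$ and $\varepsilon$ as in (b), the two bounds agree up to a constant.

## 5. Misspecified Fixed-Point Problems

Algorithm 2 relies on a potential, since queries at a fixed distance see one convex function that is uniformly close to $f$. Without a potential, statistical easiness can be of no help to SA.

**Theorem 5.1** (Maximal Separation for Contractions). *Let $\sigma>0$, $\kappa\ge\kappa_0$, and $K\ge4\kappa\ln\kappa$. For every $d$ exceeding a fixed polynomial in $K$, there is a family of problems satisfying Assumption 2.2 for which* (a) *and* (b) *hold.*

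(a) *Every member has $D_t\le2\sigma^2/t$ for all $t\ge K/4$, and Algorithm 1 satisfies $\mathbb E\|\hat x-x^*\|^2\le66\sigma^2/K$.*

(b) *Every $K$-round SA scheme has $\mathbb E\|\hat x-x^*\|^2\ge c\kappa^2\sigma^2/K$ on some member.*

(c) *Conversely, on every problem satisfying Assumption 2.2, the recursion $x_{k+1}=x_k-\frac{\kappa}{k+\kappa}G(x_k;\xi_k)$ with $x_1=0$ satisfies*

$$\mathbb E\|x_{K+1}-x^*\|^2\le4\kappa^2D_K+\kappa^2\|x^*\|^2/K^2.$$

The proof is in e-companion Section E. Part (c) is classical and shows that the factor $\kappa^2$ has the right order.

**Remark 5.1.** Take $\kappa=\sqrt K$. The data-driven error is then $O(\sigma^2/K)$, while the worst-case error of every SA scheme stays above $c\sigma^2$.

## 6. Concluding Remarks

A separate learning process is usually treated as a cost of misspecification. In the linear Gaussian model it is also a computational resource, because it lets the optimizer work on one consistent perturbed problem. In high dimension, no one-query scheme can reproduce this advantage.

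We have determined the cost of one-query access for contractions and for curved index models. We have not determined it for all smooth convex objectives. In the setting of Corollary 3.1(b), the general upper bound remains $O(K^{-1/2})$ (Lan 2012). We also do not know whether a separation holds in fixed dimension, or when $B_t=O(\sigma^2/(Lt))$ for every $t$, including small $t$.

## References

Agarwal A, Bartlett PL, Ravikumar P, Wainwright MJ (2012) Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inform. Theory* 58(5).

Ahmadi H, Shanbhag UV (2020) On the resolution of misspecified convex optimization and monotone variational inequality problems. *Comput. Optim. Appl.* 77(1).

Ahmadi MM, Yazdandoost Hamedani E (2025) Simultaneous learning and optimization via misspecified saddle point problems. arXiv:2510.05241.

Arjevani Y, Carmon Y, Duchi JC, Foster DJ, Srebro N, Woodworth B (2023) Lower bounds for non-convex stochastic optimization. *Math. Programming* 199.

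Ball K (1997) An elementary introduction to modern convex geometry. *Flavors of Geometry* (Cambridge University Press).

Beck A, Teboulle M (2009) A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2(1).

Ben Arous G, Gheissari R, Jagannath A (2022) High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. *NeurIPS*.

Bubeck S, Jiang Q, Lee YT, Li Y, Sidford A (2019) Complexity of highly parallel non-smooth convex optimization. *NeurIPS*.

Devolder O, Glineur F, Nesterov Y (2014) First-order methods of smooth convex optimization with inexact oracle. *Math. Programming* 146.

Duchi JC, Bartlett PL, Wainwright MJ (2012) Randomized smoothing for stochastic optimization. *SIAM J. Optim.* 22(2).

Duchi JC, Ruan F (2021) Asymptotic optimality in stochastic optimization. *Ann. Statist.* 49(1).

Foster DJ, Sekhari A, Shamir O, Srebro N, Sridharan K, Woodworth B (2019) The complexity of making the gradient small in stochastic convex optimization. *COLT*.

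Frostig R, Ge R, Kakade SM, Sidford A (2015) Competing with the empirical risk minimizer in a single pass. *COLT*.

Jiang H, Shanbhag UV (2016) On the solution of stochastic optimization and variational problems in imperfect information regimes. *SIAM J. Optim.* 26(4).

Kirszbraun MD (1934) Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* 22.

Lan G (2012) An optimal method for stochastic composite optimization. *Math. Programming* 133.

Li CJ (2024) Enhancing stochastic optimization for statistical efficiency using ROOT-SGD with diminishing stepsize. arXiv:2407.10955.

Li CJ, Mou W, Wainwright MJ, Jordan MI (2022) ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm. *COLT*.

Mou W, Khamaru K, Wainwright MJ, Bartlett PL, Jordan MI (2022) Optimal variance-reduced stochastic approximation in Banach spaces. arXiv:2201.08518.

Nemirovski A, Juditsky A, Lan G, Shapiro A (2009) Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19(4).

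Nemirovski A, Yudin D (1983) *Problem Complexity and Method Efficiency in Optimization* (Wiley).

Nesterov Y (1983) A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.* 27.

Park J, Ryu EK (2022) Exact optimal accelerated complexity for fixed-point iterations. *ICML*.

Polyak BT, Juditsky AB (1992) Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30(4).

Robbins H, Monro S (1951) A stochastic approximation method. *Ann. Math. Statist.* 22(3).

Shtarkov YM (1987) Universal sequential coding of single messages. *Problems Inform. Transmission* 23(3).

Simchowitz M, El Alaoui A, Recht B (2018) Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.

Woodworth B, Bullins B, Shamir O, Srebro N (2021) The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*.

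Woodworth B, Srebro N (2016) Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

Yang S, Fang EX, Shanbhag UV (2024) Data-driven compositional optimization in misspecified regimes. *Oper. Res.*, doi:10.1287/opre.2021.0295.

Zhu Y, Chatterjee S, Duchi JC, Lafferty J (2016) Local minimax complexity of stochastic convex optimization. *NeurIPS*.

# E-Companion

## A. Proof of Theorem 2.1

We record the standard acceleration argument (Nesterov 1983, Beck and Teboulle 2009) in the form we need.

**Lemma A.1.** *Let $\varphi$ be convex and $L$-smooth, and let $x_0=y_1=0$. Obtain $x_k$ from $y_k$ by $J$ gradient steps with steplength $1/L$, and put $y_{k+1}=x_k+\beta_k(x_k-x_{k-1})$. Then, for every $x$,*

$$\varphi(x_N)-\varphi(x)\le\frac{2L\|x\|^2}{J(N+1)^2}.$$

*Proof.* A gradient step $u\mapsto u^+$ does not increase $\varphi$, and it satisfies $\varphi(u^+)\le\varphi(v)+\frac L2(\|u-v\|^2-\|u^+-v\|^2)$ for all $v$. Summing over $J$ steps gives

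$$\varphi(x_k)\le\varphi(v)+\frac L{2J}\big(\|y_k-v\|^2-\|x_k-v\|^2\big).$$

Take $v=(1-1/q_k)x_{k-1}+x/q_k$ and use convexity. It follows that

$$q_k^2\big(\varphi(x_k)-\varphi(x)\big)+\frac L{2J}\|q_kx_k-(q_k-1)x_{k-1}-x\|^2$$

is nonincreasing in $k$ and is at most $L\|x\|^2/(2J)$ for $k=1$. Finally, $q_N\ge(N+1)/2$. ∎

(a) Put $A(\zeta)=\sup_x\{\langle\zeta,x-x^*\rangle-(f(x)-f^*)\}$, so that $B_t=\mathbb EA(\zeta_t)$. The function $A$ is convex and nonnegative with $A(0)=0$. Hence $B_t$ is nonincreasing in $t$.

Let $\zeta=\hat\theta-\theta^*$ and $e=f(\hat x)-f^*$. Apply Lemma A.1 to $F(\cdot;\hat\theta)$ with $J=1$ and $x=x^*$:

$$e\le\frac{2L\|x^*\|^2}{n^2}+\langle\zeta,\hat x-x^*\rangle\le\frac{2L\|x^*\|^2}{n^2}+\frac{A(2\zeta)+e}{2}.$$

The claim follows because $2\zeta$ has the law of $\zeta_{n/4}$ and $n>K/4$.

(b) Contraction gives $\|\hat x-x(\zeta)\|\le e^{-n/\kappa}\|x(\zeta)\|$. Therefore $\|\hat x-x^*\|\le2\|x(\zeta)-x^*\|+e^{-n/\kappa}\|x^*\|$. Square and take expectations. ∎

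## B. Learning a Hidden Direction

Let $d\ge2M$, and let $U=(u_1,\ldots,u_M)$ be a uniformly random orthonormal frame in $\mathbb R^d$. Write

$$z(x)=U^\top x,\qquad P=UU^\top,\qquad\rho(x)=\|x-Px\|.$$

Suppose a scheme chooses $x_1,\ldots,x_{K+1}$ adaptively. For $i\le K$, it observes $Y_i=h(x_i)+\zeta^{(i)}$, where the $\zeta^{(i)}$ are independent $N(0,\sigma_0^2I/d)$ vectors and

$$h(x)=\lambda(x)\,x+Ub(x),\qquad\|h(x)\|\le C_0. \tag{B.1}$$

The scalar $\lambda(x)$ and the vector $b(x)\in\mathbb R^M$ may be any measurable functions of $(x,U)$. The next lemma says that correlation with $u_m$ must be paid for through the coefficient $b_m$.

**Lemma B.1.** *Fix $m\le M$, $i\le K+1$, and $\alpha\in(0,\frac12]$, and let $Z=1+C_0\sqrt d/\sigma_0$. The implication*

$$\sum_{l<i}b_m(x_l)^2\le\frac{\sigma_0^2\alpha^2}{8}\quad\Longrightarrow\quad|z_m(x_i)|\le2\alpha\,\rho(x_i) \tag{B.2}$$

*fails with probability at most $2Z^{KM/2}e^{-d\alpha^2/16}$.*

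*Proof.* Condition on the private randomness of the scheme and on all columns other than $u=u_m$. Let $V$ be the orthogonal complement of those columns. Then $u$ is uniform on the unit sphere of $V$, $\dim V\ge d/2$, and $\|\Pi_Vx\|^2=z_m(x)^2+\rho(x)^2$.

Modify the experiment by replacing the mean $h(x_l)$ with zero in every round $l$ for which $\sum_{j\le l}b_m(x_j)^2>\sigma_0^2\alpha^2/8$. If the premise of (B.2) holds, this does not alter $x_i$. Since $\alpha\le\frac12$, the inequality $|z_m|>2\alpha\rho$ implies $|z_m|>\alpha\sqrt{z_m^2+\rho^2}$. It therefore suffices to bound the probability of

$$\mathcal E=\{|\langle u,x_i\rangle|>\alpha\|\Pi_Vx_i\|\}$$

under the law $\mathbb P$ of $(u,Y_1,\ldots,Y_K)$ in the modified experiment.

Let $E_l$ be the span of $x_l$ and the other columns. It has dimension at most $M$ and is determined by the past observations. Let $\Delta_l$ be the distance from the modified mean to $E_l$. By (B.1) and the modification, $\sum_l\Delta_l^2\le\sigma_0^2\alpha^2/8$ on every path.

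Let $\phi$ be the $N(0,\sigma_0^2/d)$ density, and define the probability density

$$\bar\phi(y)=Z_0^{-1}\sup_{|a|\le C_0}\phi(y-a),\qquad Z_0=1+\frac{2C_0\sqrt d}{\sigma_0\sqrt{2\pi}}\le Z.$$

Define a reference law $\mathbb Q$ under which $u$ is uniform and independent of all observations. Given the past, $Y_l$ has independent coordinates under $\mathbb Q$. They have density $\bar\phi$ in an orthonormal basis of $E_l$, and density $\phi$ in an orthonormal basis of $E_l^\perp$.

Let $\mathcal L_l$ be the conditional likelihood ratio of round $l$. On $E_l$, each coordinate contributes a factor at most $Z_0$ to its second moment. On $E_l^\perp$, we compare two Gaussians whose means are $\Delta_l$ apart. Hence

$$\mathbb E_{\mathbb Q}[\mathcal L_l^2\mid u,Y_1,\ldots,Y_{l-1}]\le Z^Me^{d\Delta_l^2/\sigma_0^2}.$$

Thus the partial products of $\mathcal L_l^2Z^{-M}e^{-d\Delta_l^2/\sigma_0^2}$ form a $\mathbb Q$-supermartingale, and

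$$\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le Z^{KM}e^{d\alpha^2/8}.$$

For a unit vector $e$, the cap $\{\langle u,e\rangle\ge\alpha\}$ of the unit sphere in $\mathbb R^{d'}$ has measure at most $e^{-d'\alpha^2/2}$ (Ball 1997, Lemma 2.2). Under $\mathbb Q$, $x_i$ is independent of $u$, so $\mathbb Q(\mathcal E)\le2e^{-d\alpha^2/4}$. The Cauchy–Schwarz inequality completes the proof. ∎

A union bound gives the form that we use.

**Corollary B.1.** *Let $\sigma_0\ge1$. Assign deterministic numbers $\alpha_{m,i}\in[\alpha_0,\frac12]$ to any set of pairs $(m,i)$. If $d$ exceeds a fixed polynomial in $K$, $M$, $C_0$, and $1/\alpha_0$, then with probability at least $\frac12$, (B.2) holds with $\alpha=\alpha_{m,i}$ for all these pairs.*

We also use a consequence of the Gaussian Poincaré inequality. If $\zeta\sim N(0,s^2I/d)$ and $r\ge s$, then $\mathbb E\|\zeta\|\le r$ and $\operatorname{Var}\|\zeta\|\le s^2/d$. Therefore

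$$\mathbb E\big[\|P\zeta\|^2+(\|\zeta\|-r)_+^2\big]\le\frac{(M+1)s^2}{d}. \tag{B.3}$$

## C. Proofs for Section 3

### C.1. Proof of Theorem 3.1

We first take smoothness constant $20$ and noise level $\sigma_0^2=3200n$, and rescale in Step 6. The family is indexed by the frame $U$. Put

$$\tau=\mu=\frac1{8M^2},\qquad\alpha=\frac1{16\sqrt M},\qquad s_m=2-\frac mM\in[1,2).$$

**Step 1: The objective.** Define the wall

$$W(x)=\max\big\{\langle w,x\rangle-\tfrac12\|w\|^2:\ \|w\|\le1,\ \|U^\top w\|_\infty\le\tau\big\}.$$

It is convex, 1-Lipschitz, and 1-smooth, and its gradient is the maximizer $w(x)$. Introduce a Lagrange multiplier for the norm constraint. For some $\omega=\omega(x)\ge1$,

$$w(x)=\frac x\omega-U\,\mathrm{soft}\Big(\frac{z(x)}{\omega}\Big),\qquad\mathrm{soft}(v)_m=\operatorname{sign}(v_m)(|v_m|-\tau)_+. \tag{C.1}$$

Since $\|w(x)\|\le1$, we have $\omega\ge\rho(x)$. Testing $w=0$ and the unit vector along $x-Px$ gives $W(x)+1\ge\max\{1,\rho(x)\}$.

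With $p$ ranging over the probability simplex in $\mathbb R^M$, define

$$\Psi(z,y)=\max_p\bigg\{\sum_mp_m\Big(s_m(y+1)-\frac{z_m}{\sqrt M}\Big)-\frac1{16}\Big(\frac{\|p\|^2}{M}+\langle s,p\rangle^2\Big)\bigg\}. \tag{C.2}$$

The penalty is $\frac1{16}$ times the squared norm of $(-p/\sqrt M,\langle s,p\rangle)$. Hence $\Psi$ is convex and 8-smooth, and its gradient is this vector at the unique maximizer $p$. In particular, $1\le\partial_y\Psi\le2$. Set

$$f(x)=\Psi\big(z(x),W(x)\big)+\frac\mu2\|x\|^2.$$

This function is $\mu$-strongly convex, and

$$\nabla f(x)=\mu x+h(x),\qquad h(x)=\langle s,p\rangle\,w(x)-\frac{Up}{\sqrt M}.$$

The map $x\mapsto(z(x),W(x))$ is $\sqrt2$-Lipschitz. So $h$ has Lipschitz constant at most $\sqrt2\cdot8\cdot\sqrt2+2=18$, and $f$ is 20-smooth.

The scheme can subtract the known term $\mu x$. By (C.1), what remains has the form (B.1) with $C_0=3$ and

$$|b_m(x)|\le2\Big(\frac{|z_m(x)|}{\max\{1,\rho(x)\}}-\tau\Big)_++\frac{p_m}{\sqrt M}. \tag{C.3}$$

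**Step 2: The minimizer.** At $\bar x=4\sqrt M\,U\mathbf 1$, we have $W(\bar x)\le\tau\|z(\bar x)\|_1\le\frac12$. Thus the $\Psi$ term is at most $3-4=-1$, while $\frac\mu2\|\bar x\|^2=1$. Hence $f^*\le0$.

The uniform $p$ in (C.2) gives $f(x)\ge-\|x\|/M+\|x\|^2/(16M^2)$. It follows that $\|x^*\|\le16M$. Also, $f$ is invariant under $x\mapsto2Px-x$, so uniqueness gives $x^*=Px^*$.

**Step 3: The chain property.** Call $x$ *$k$-blind* if

$$|z_k(x)|\le2\alpha\rho(x)\qquad\text{and}\qquad|z_m(x)|\le\tau\rho(x)\quad\text{for all }m>k.$$

We claim that a $k$-blind point satisfies

$$|b_k(x)|\le20\alpha,\qquad b_m(x)=0\quad\text{for all }m>k. \tag{C.4}$$

Put $y=W(x)$. Since $\tau\le2\alpha$, we have $|z_m|/\sqrt M\le(y+1)/(8M)$ for all $m\ge k$. Fix $m>k$. The derivative of the maximand in (C.2) with respect to $p_k$ exceeds the derivative with respect to $p_m$ by

$$\frac{m-k}{M}\Big(y+1-\frac{\langle s,p\rangle}{8}\Big)-\frac{z_k-z_m}{\sqrt M}-\frac{p_k-p_m}{8M}\ \ge\ \frac1M\Big(y+\frac34-\frac{y+1}4-\frac18\Big)>0.$$

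Hence $p_m=0$ at the maximizer. Now (C.4) follows from (C.3) and $1/\sqrt M=16\alpha$.

**Step 4: The lower bound.** By adding unused rounds, assume $K+1=Mn$. Put $k(i)=\lceil i/n\rceil$. Apply Corollary B.1 with $\alpha_{m,i}=\alpha$ for $m=k(i)$ and $\alpha_{m,i}=\tau/2$ for $m>k(i)$. On the resulting event, we show by induction that $x_i$ is $k(i)$-blind.

Suppose this holds for all $l<i$. By (C.4), the sum $\sum_{l<i}b_m(x_l)^2$ vanishes for $m>k(i)$. For $m=k(i)$, it is at most $400n\alpha^2=\sigma_0^2\alpha^2/8$. Thus (B.2) shows that $x_i$ is $k(i)$-blind.

The output is therefore $M$-blind. Take $p$ to be the last vertex of the simplex in (C.2):

$$f(\hat x)\ge\big(W(\hat x)+1\big)\Big(1-\frac1{8M}\Big)-\frac18\ge\frac34.$$

The event has probability at least $\frac12$, and $f^*\le0$. So for some frame $U$, the expected error is at least $\frac38$.

**Step 5: The SAA bias.** The vector $w(Px)$ lies in the range of $U$ and has norm at most $\tau\sqrt M\le\frac18$. We may add to it a vector of length $a\in[0,\frac12]$ along $x-Px$ and remain feasible. This gives

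$$W(x)-W(Px)\ge\max_{0\le a\le1/2}\big(a\rho(x)-a^2/2\big)\ge0.$$

Use $\partial_y\Psi\ge1$ and strong convexity. For every such $a$,

$$f(x)-f^*\ge\frac\mu2\|Px-x^*\|^2+\frac\mu2\rho(x)^2+a\rho(x)-\frac{a^2}2.$$

Also, $\langle\zeta,x-x^*\rangle\le\|P\zeta\|\,\|Px-x^*\|+\|\zeta\|\rho(x)$. With $a=\min\{\|\zeta\|,\frac12\}$, we obtain

$$A(\zeta)\le\frac{\|\zeta\|^2}2+\frac{\|P\zeta\|^2+(\|\zeta\|-\frac12)_+^2}{2\mu}.$$

For $t\ge4\sigma_0^2=12800n$ and $d\ge(M+1)/\mu$, (B.3) gives $B_t\le\sigma_0^2/t$.

**Step 6: Rescaling.** Replace $f$ with $x\mapsto(L\ell^2/20)f(x/\ell)$, where $\ell^2=\sigma^2/(8L^2n)$. The smoothness constant becomes $L$, and the strong convexity modulus becomes $L/(160M^2)$. The noise level $\sigma_0$ corresponds to $L\ell\sigma_0/20=\sigma$. Distances are multiplied by $\ell$, and function values by $\sigma^2/(160Ln)$. Steps 2, 4, and 5 now give (a) and (b). ∎

### C.2. Proof of Corollary 3.1

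For (a), take $M=\lfloor\sqrt{\kappa/160}\rfloor$. For (b), take $M=\lfloor(L^2R^2K/(32\sigma^2))^{1/3}\rfloor$. Under the stated hypotheses, $M$ exceeds any prescribed absolute constant and $M^3\le K^2$.

Let $n=\lceil(K+1)/M\rceil$. Then $K<Mn$, $K/M\le n\le3K/M$, and $12800n\le K/16$. Theorem 3.1(b) gives an SA error of at least $M\sigma^2/(1290LK)$, which is the claimed bound in each case.

Theorem 3.1(a) gives $\|x^*\|^2\le32M^3\sigma^2/(L^2K)$, which is at most $R^2$ in case (b). By Theorem 2.1(a), the error of Algorithm 1 is at most

$$\Big(320+\frac{2048M^3}{K^2}\Big)\frac{\sigma^2}{LK}.\qquad∎$$

## D. Proof of Theorem 4.1

**(a) Step 1: The smoothed objective.** By symmetry and convexity, $\Phi(z,\rho)$ is nondecreasing in $\rho$, so we may take $x^*=Px^*$. By symmetry, $\nabla f(z)$ lies in the range of $P$ whenever $z$ does. On this range, $\varphi=\Phi(\cdot,\rho_0)$ is convex and $L$-smooth, and $f\le\varphi\le f+\varepsilon/2$. If $Pz=z$, $Pv=0$, and $\|v\|=\rho_0$, then

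$$\nabla f(z+v)=\nabla\varphi(z)+\lambda(z)v,\qquad\lambda(z)=\frac{\partial_\rho\Phi(z,\rho_0)}{\rho_0}\in[L/\Lambda,L]. \tag{D.1}$$

Run the method of Lemma A.1 on $\varphi$, and denote its deterministic iterates by $z$. Its final point $z_N$ satisfies

$$f(z_N)\le\varphi(z_N)\le\varphi(x^*)+\varepsilon/4\le f^*+3\varepsilon/4.$$

**Step 2: Ideal transverse iterates.** Put $P^\perp=I-P$. For each copy, define a vector $\nu$ that starts at zero and undergoes the same extrapolations as the algorithm. At a gradient step, set

$$\nu^+=\Big(1-\frac{\lambda(z)}L\Big)\nu-\frac1{LH}\sum_{j=1}^HP^\perp\big(\lambda(z)\bar a\,\eta_j+\zeta^{(j)}\big). \tag{D.2}$$

Here $\eta_j$ and $\zeta^{(j)}$ are the perturbations and oracle errors of that copy at that step. The number $\bar a$ is defined inductively: $\nu\sim N(0,r^2P^\perp/d)$ for a deterministic $r$, and $\bar a=(\rho_0^2-r^2)_+^{1/2}$. All coefficients are deterministic, so the two copies of $\nu$ are independent Gaussian processes with the same law.

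By the choice of $H$,

$$(r^+)^2\le(1-1/\Lambda)^2r^2+\frac{\rho_0^2+\sigma^2/L^2}{H}\le(1-1/\Lambda)^2r^2+\frac{\rho_0^2}{100J}.$$

Suppose an inner loop starts with $r\le\frac34\rho_0$. Then $r<\rho_0$ throughout the loop. At its end,

$$r^2\le\Big(\frac9{16}e^{-4}+\frac1{100}\Big)\rho_0^2\le\frac{\rho_0^2}{16}.$$

By the triangle inequality in $L^2$, extrapolation then gives $r\le(1+2\beta_k)\rho_0/4\le\frac34\rho_0$. By induction, $r^2+\bar a^2=\rho_0^2$ at every gradient step.

**Step 3: Comparison with the algorithm.** Write $o(1)$ for a quantity whose $L^2$ norm tends to zero as $M/d\to0$, uniformly over Assumption 4.1 for fixed $(L,R,\sigma,\varepsilon,\Lambda)$. Then $P\eta_j=o(1)$ and $P\zeta^{(j)}=o(1)$. For $r\le2\rho_0$, a vector with law $N(0,r^2P^\perp/d)$ has norm $r+o(1)$.

We claim that each iterate of copy $i$ equals $z+\nu^{(i)}+o(1)$. This holds initially and is preserved by extrapolation. Suppose it holds before a gradient step. Then $\|u^{(1)}-u^{(2)}\|/\sqrt2=r+o(1)$. The map $r\mapsto(\rho_0^2-r^2)_+^{1/2}$ is bounded and uniformly continuous, so $a=\bar a+o(1)$.

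Since $\eta_j$ is independent of $a$, each query equals $z+v+o(1)$, where

$$v=\nu^{(i)}+\bar aP^\perp\eta_j\sim N(0,\rho_0^2P^\perp/d).$$

Rescaling $v$ to length $\rho_0$ changes it by $o(1)$. By (D.1) and smoothness, the gradient at the query is therefore $\nabla\varphi(z)+\lambda(z)v+o(1)$. Comparison with (D.2) proves the claim after the step. The number of steps does not depend on $d$, $M$, or $f$.

Thus $\hat x=z_N+\nu+o(1)$, with $P\nu=0$ and $\mathbb E\|\nu\|^2\le\rho_0^2/16$. The vector $\nabla f(z_N)$ is orthogonal to $\nu$ and has norm at most $\sqrt{2L\varepsilon}$. Hence

$$\mathbb Ef(\hat x)\le f(z_N)+\frac\varepsilon{32}+o(1)\le f^*+\varepsilon$$

once $d/M$ is large enough. The number of rounds is $2HJN$.

**(b)** Apply Theorem 3.1 with

$$n=\Big\lfloor\frac{\sigma^2}{640L\varepsilon}\Big\rfloor,\qquad M=\bigg\lfloor\sqrt{\frac{LR^2}{40960\,\varepsilon}}\bigg\rfloor,$$

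and with $d$ as large as required. Both integers are positive by the hypothesis on $\varepsilon$. Then $\|x^*\|\le R$, and fewer than $Mn$ rounds leave an error greater than $\varepsilon$.

It remains to check Assumption 4.1. The objective of Section C depends only on $z(x)$ and $\rho(x)$, which gives (i). Before rescaling, $\rho_0$ corresponds to the radius $\rho_0/\ell$, and $\rho_0^2/\ell^2\le1/80$. When $\rho(x)\le\frac12$, the norm constraint in $W$ is inactive, so $\omega=1$. The transverse part of $\nabla f(x)$ is then $(\mu+\langle s,p\rangle)(x-Px)$, and this coefficient is at least 1. After rescaling, (ii) holds with $\Lambda=20$. ∎

## E. Proof of Theorem 5.1

Let $\mathcal C=\{z\in\mathbb R^M:1\ge z_1\ge\cdots\ge z_M\ge0\}$, and put $z_m=0$ for $m>M$. We need a map that moves a profile backward as the noise grows, without any increase in its Lipschitz constant.

**Lemma E.1.** *There is a 1-Lipschitz map $\Gamma:\mathcal C\times[0,\infty)\to\mathbb R^M$ such that*

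$$\Gamma(z,0)=z,\qquad|\Gamma_m(z,r)|\le z_{m+\lfloor r\rfloor}.$$

*Proof.* Let $(Sz)_m=z_{m+1}$. The map $S$ is 1-Lipschitz, preserves $\mathcal C$, and satisfies $0\le Sz\le z$ on $\mathcal C$. For $z,z'\in\mathcal C$,

$$\|z-Sz'\|^2-\|z-z'\|^2=2\langle z,z'-Sz'\rangle-(z_1')^2\le2z_1'-(z_1')^2\le1.$$

So the assignment $(z,0)\mapsto z$, $(z,1)\mapsto Sz$ is 1-Lipschitz.

For a sign vector $e\in\{\pm1\}^M$, extend it by $(e\circ z,0)\mapsto e\circ z$ and $(e\circ z,1)\mapsto e\circ Sz$, where $\circ$ is the coordinatewise product. We have the identity

$$\|e\circ v-e'\circ v'\|^2=\|v-v'\|^2+4\sum_{m:\,e_m\ne e_m'}v_mv_m'.$$

Together with $0\le Sz\le z$, it shows that the extension is well defined and 1-Lipschitz.

Every 1-Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant (Kirszbraun 1934). Let $\tilde g$ be such an extension, and put

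$$g(v,r)=2^{-M}\sum_ee\circ\tilde g(e\circ v,r).$$

The map $g$ is 1-Lipschitz, agrees with the assignment, and commutes with sign changes of $v$. Changing only the sign of $v_m$ shows that $|g_m(v,r)|\le|v_m|$.

For integers $j\ge0$ and $r\in[j,j+1]$, define $\Gamma(z,r)=g(S^jz,r-j)$. The pieces are 1-Lipschitz and agree on their common boundaries. Since the domain is convex, $\Gamma$ is 1-Lipschitz. ∎

**Step 1: The operator.** Put

$$M=\lfloor\kappa/4\rfloor,\qquad\gamma=1-\frac1\kappa,\qquad n=\frac{2(K+1)}M,\qquad\sigma_0^2=512n.$$

Here $n$ need not be an integer. For large $\kappa_0$, we have $M\ge8$ and $1\le\sigma_0^2\le K/4$. Define

$$\tilde z(x)=\Pi_{\mathcal C}\big(z(x)-\mathbf 1/\kappa\big),\qquad T(x)=U\,(1,\gamma\Gamma_1,\ldots,\gamma\Gamma_{M-1})^\top,$$

where $\Gamma$ is evaluated at $(\tilde z(x),(\rho(x)-1)_+)$. The map $x\mapsto(z(x),\rho(x))$ is 1-Lipschitz, so $T$ is $\gamma$-Lipschitz.

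Let $z_1^*=1$ and $z_{m+1}^*=\gamma(z_m^*-1/\kappa)$. Each step decreases this sequence by at most $2/\kappa$. Hence $z_m^*\ge\frac12$ for $m\le M$, and $z^*-\mathbf 1/\kappa\in\mathcal C$. Thus $x^*=Uz^*$ is the fixed point.

Up to a known term and a sign, an oracle answer is a noisy value of $T$. It has the form (B.1) with $\lambda=0$ and $C_0=\sqrt M$.

**Step 2: Information advances slowly.** Put $\psi_{m,i}=2^{i/n-m}$ and $\alpha_0=1/(2\kappa^2)$. Apply Corollary B.1 with $\alpha_{m,i}=\max\{\psi_{m,i},\alpha_0\}$, for all pairs with $\psi_{m,i}\le\frac12$. On the resulting event, we prove by induction on $i$ that

$$|z_m(x_i)|\le2\alpha_{m,i}\,\rho(x_i)\qquad\text{whenever }\psi_{m,i}\le\tfrac12. \tag{E.1}$$

We first show that (E.1) in round $l$ implies

$$|b_m(x_l)|\le8\psi_{m,l}\qquad\text{for all }m. \tag{E.2}$$

For $m=1$, this holds because $b_1=1$. Write $\rho=\rho(x_l)$. If $\rho\ge M+1$, then $\Gamma=0$, and (E.2) follows.

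Otherwise $2\alpha_0\rho\le1/\kappa$. Define $v\in\mathcal C$ by $v_m=\min\{1,2\psi_{m,l}\max\{1,\rho\}\}$. If $v_m<1$, then $\psi_{m,l}<\frac12$, and (E.1) gives $z_m-1/\kappa\le v_m$. Hence the coordinatewise minimum of $\tilde z$ and $v$ lies in $\mathcal C$ and is at least as close to $z-\mathbf 1/\kappa$ as $\tilde z$ is. Uniqueness of the projection gives $\tilde z\le v$.

Let $j=\lfloor(\rho-1)_+\rfloor$, so that $\max\{1,\rho\}\le j+2\le2^{j+1}$. Lemma E.1 gives

$$|\Gamma_m|\le\tilde z_{m+j}\le2\cdot2^{-j}\psi_{m,l}\cdot2^{j+1}=4\psi_{m,l}.$$

Since $|b_m|\le|\Gamma_{m-1}|$ for $m\ge2$, this proves (E.2).

Now suppose (E.1) holds in all rounds before $i$. Then

$$\sum_{l<i}b_m(x_l)^2\le64\psi_{m,i}^2\sum_{j\ge1}4^{-j/n}\le64n\psi_{m,i}^2\le\frac{\sigma_0^2\alpha_{m,i}^2}8.$$

So (B.2) gives (E.1) in round $i$.

**Step 3: The SA error.** In round $K+1$, we have $\psi_{m,K+1}=2^{M/2-m}$. Let $I=\{m\le M:m\ge M/2+2\}$. Then $|I|\ge M/4$, and

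$$\sum_{m\in I}\alpha_{m,K+1}^2\le\frac1{12}+M\alpha_0^2\le\frac14.$$

By (E.1), $\|z_I(\hat x)\|\le\rho(\hat x)$, whereas $\|z_I^*\|\ge\sqrt M/4$. Therefore

$$\|\hat x-x^*\|^2\ge\big(\sqrt M/4-\rho(\hat x)\big)_+^2+\rho(\hat x)^2\ge\frac M{32}.$$

For some frame $U$, the mean squared error is thus at least $M/64$.

**Step 4: The SAA error.** Let $x=T(x)+\zeta$. Then $\rho(x)\le\|\zeta\|$, and Lemma E.1 gives

$$\|z(x)-z^*\|\le\gamma\big(\|z(x)-z^*\|+(\|\zeta\|-1)_+\big)+\|P\zeta\|.$$

Consequently,

$$\|x-x^*\|^2\le\|\zeta\|^2+2\kappa^2\big(\|P\zeta\|^2+(\|\zeta\|-1)_+^2\big).$$

For $t\ge K/4\ge\sigma_0^2$ and $d\ge2\kappa^2(M+1)$, (B.3) gives $D_t\le2\sigma_0^2/t$.

**Step 5: Rescaling.** Replace $T$ with $x\mapsto\ell T(x/\ell)$, where $\ell=\sigma/\sigma_0$. The SA error is at least

$$\frac{\ell^2M}{64}=\frac{M^2\sigma^2}{65536(K+1)},$$

which proves (b). Moreover, $D_t\le2\sigma^2/t$ for $t\ge K/4$, and $\|x^*\|^2\le\ell^2M\le\kappa^2\sigma^2/K$. Since $e^{-K/(2\kappa)}\le\kappa^{-2}$, Theorem 2.1(b) gives the bound $66\sigma^2/K$. This proves (a).

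**Step 6: Proof of (c).** The mean update is a contraction with modulus $1-1/(k+\kappa)$. With $e_k=\mathbb E\|x_k-x^*\|^2$, it follows that

$$(k+\kappa)^2e_{k+1}\le(k+\kappa-1)^2e_k+\kappa^2\sigma^2.$$

Summing gives $e_{K+1}\le\kappa^2\|x^*\|^2/K^2+\kappa^2\sigma^2/K$. By (2.1), $\sigma^2/K\le4D_K$. ∎
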